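# Identifying Sparsity and Rank in Composite Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite saddle point methods such as Federated Dual Extrapolation (FeDualEx) are designed to preserve sparsity and low rank. Their guarantees, however, concern the duality gap, which determines neither. We ask how many gradient queries it takes to learn the structure of the solution. For any convex regularizer and any finite classification of its solutions, the answer is governed by one number $\mu$, the monotone separation between the classes. Under mild range conditions the complexity is $\Theta(\beta D^2/\mu+\sigma^2D^2/\mu^2)$, where $\beta$ is the smoothness, $D$ the radius and $\sigma^2$ the variance. The upper bound uses no error bound or growth condition, and the lower bound holds for all randomized algorithms. For $\ell_1$ and nuclear norm regularization, $\mu$ is the product of the two strict complementarity margins, and FeDualEx attains the optimum once a second kink is added to the regularizer. The two norms differ when the output must be both structured and accurate. Exact sparsity costs only an additive term, whereas low rank multiplies the sample complexity by a factor that we determine up to a constant.

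## 1 Introduction

Bai and Bullins (2023) proposed FeDualEx for saddle point problems (SPP) with non-smooth regularization. Following Yuan et al. (2021), the method aggregates dual variables, because averaging primal models destroys the structure that the regularizer induces. Their experiments therefore report both the duality gap and the sparsity or rank of the solution. Their theorems bound only the gap, and do so for a primal average over time. This leaves a question: *how many queries does the structure itself cost?*

A gap bound does not answer it. Even in two variables, FeDualEx can hold the wrong support for arbitrarily long on problems whose unique solution is far from degenerate (Section 5.1). Existing finite-time identification bounds for first-order primal-dual methods handle such problems through an error bound or a related condition number. That constant can be arbitrarily poor while the support stays well separated.

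We show that no such constant is needed. For sparsity and rank, let $\rho$ be a lower bound on the nonzero magnitudes or singular values of the solution. Let $\delta$ be the slack in the optimality condition on the remaining ones. Learning the structure is then as hard as reaching a duality gap of order $\delta\rho$, and no harder.

| Work | Setting | Iterations to identify | Conditioning-free | Noisy gradients |
|---|---|---|---|---|
| Lu and Yang (2023) | linear programs | depends on $\Delta$ and a sharpness constant | ✗ | ✗ |
| Xiong (2024) | linear programs, unique optimum | depends on the margins and the optimal tableau | ✗ | ✗ |
| Díaz et al. (2026) | convex programs | $O(\max\{1,\alpha^{-2}\}D^2/\Delta^2)$ | ✗ | ✗ |
| **Theorem 1** | any regularizer | $\Theta\big(\frac{\beta D^2}{\mu}+\frac{\sigma^2D^2}{\mu^2}\big)$ | ✓ | ✓ |
| **Theorem 2** | $\ell_1$ or nuclear norm | $\Theta\big(\frac{\beta D^2}{\delta\rho}+\frac{\sigma^2D^2}{\delta^2\rho^2}\big)$ | ✓ | ✓ |

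*Table 1: Identification guarantees. Here $\alpha$ is a metric subregularity modulus and $\Delta$ is a combined margin, corresponding to $\min\{\rho,\delta/\beta\}$. The first three rows analyze standard algorithms, and the first and third also allow degenerate solutions. Our algorithms take the margins as input.*

**Our Contributions:**

- We determine the query complexity of identification for every convex regularizer (Section 4). The algorithm uses a proximal operator that returns a distribution over classes together with a point.
- For $\ell_1$ and nuclear norms, we attain this complexity with FeDualEx and an explicit thresholding rule (Section 5.1). In particular, the optimal partition of a linear program can be found with $O(\|A\|D^2/(\delta\rho))$ matrix-vector products, with no Hoffman constant.
- We separate sparse from low-rank outputs. An accurate solution with the correct support costs identification plus two ordinary solves (Section 5.2). An accurate solution of at most the correct rank can need $\Theta((\beta D/\delta)^2)$ times as many samples as an unstructured one (Section 5.3).

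## 2 Related Work

Federated composite optimization was studied by Yuan et al. (2021) and extended to SPP by Bai and Bullins (2023), building on dual extrapolation (Nesterov, 2007). Later results on federated variational inequalities include Wang and Kale (2026) and Dvinskikh et al. (2026). These works bound objective or gap errors.

Finite identification is classical (Hare and Lewis, 2004). For stochastic minimization, dual averaging identifies the active manifold under growth conditions (Lee and Wright, 2012; Duchi and Ruan, 2021). The closest primal-dual results are those in Table 1. Interior point methods find the optimal face at a cost logarithmic in the margins, but they solve linear systems (Mehrotra and Ye, 1993). Jiang and Zhang (2026) identify supports in noisy matrix games by solving empirical linear programs. Kaplan and Garber (2021) obtain low-rank extragradient iterates from a warm start under strict complementarity.

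Several of our tools have earlier sources. The labeled proximal operator adapts the monotone extension argument of Minty (1962) and Debrunner and Flor (1964), and we use it inside the splitting method of Tseng (2000). The second kink is related to the capped objective with which Freund et al. (1985) find always-active constraints. The lower bounds use rarely informative oracles, as in Woodworth et al. (2021). They also use the invariance of the unqueried part of a random matrix, as in Braverman et al. (2020) and Wu and Fang (2026). To our knowledge, the characterization by $\mu$ and the separation between sparsity and rank are new.

## 3 Preliminaries and Definitions

**Notations.** All spaces are finite-dimensional, and $\|\cdot\|$ is the Euclidean or Frobenius norm of a variable. We write $s_1(x)\ge s_2(x)\ge\cdots$ for the sorted absolute entries of a vector or the singular values of a matrix. Thus $\|x\|_1=\sum_i s_i(x)$ is the $\ell_1$ or nuclear norm. For a convex set $\mathcal C$, its indicator, normal cone and projection are $\iota_{\mathcal C}$, $N_{\mathcal C}$ and $\Pi_{\mathcal C}$. The probability simplex $\Delta_L$ has vertices $\mathbf e_1,\dots,\mathbf e_L$.

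### 3.1 Composite Saddle Point Optimization

**Definition 1 (Composite SPP).** The problem is
$$\min_{x\in\mathcal X,\,u\in\mathcal U}\ \max_{y\in\mathcal Y}\ \phi(x,u,y)=f(x,u,y)+\psi_1(x)-\psi_2(y).\tag{1}$$
The sets are compact and convex, and $\psi_1,\psi_2$ are closed convex functions with domains $\mathcal X,\mathcal Y$.

This is the problem of Bai and Bullins with the minimizing variable split in two. We seek the structure of $x$. The block $u$, which may be absent, holds unregularized variables such as intercepts or slacks. The structure of $y$ can be treated symmetrically.

Write $z=(x,u,y)\in\mathcal Z$, $g=(\nabla_xf,\nabla_uf,-\nabla_yf)$ and $\psi(z)=\psi_1(x)+\iota_{\mathcal U}(u)+\psi_2(y)$. A point $z^*$ is a saddle point exactly when $-g(z^*)\in\partial\psi(z^*)$. We put $w^*=-\nabla_xf(z^*)$ and
$$\operatorname{Gap}(\hat z)=\max_y\phi(\hat x,\hat u,y)-\min_{x,u}\phi(x,u,\hat y).$$

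**Assumptions.**

- (a) $f$ is convex in $(x,u)$ and concave in $y$, and $g$ is $\beta$-Lipschitz on $\mathcal Z$.
- (b) A query at $z\in\mathcal Z$ returns a fresh unbiased estimate of $g(z)$ with variance at most $\sigma^2$.
- (c) A known point $z_0\in\mathcal Z$ satisfies $\|z-z_0\|\le D$ for all $z\in\mathcal Z$.

Algorithms know the sets, the regularizers and the constants. They learn about $f$ only through queries, and may be adaptive and randomized. For a horizon $T$ we always use
$$\eta=\min\Big\{\frac1{2\beta},\frac{D}{\sigma\sqrt{6T}}\Big\},\qquad \operatorname{err}(T)=\frac{2\beta D^2}{T}+\frac{5\sigma D}{\sqrt T}\ \ge\ \frac{D^2}{\eta T}+6\eta\sigma^2.\tag{2}$$

### 3.2 Composite Dual Extrapolation

Let $\ell_t(z)=\frac12\|z\|^2+t\eta\psi(z)$ on $\mathcal Z$, and let $\ell_t^*$ be its conjugate. We denote the oracle answers at $z_t$ and $z_{t+1/2}$ by $g_t$ and $g_{t+1/2}$. Sequential FeDualEx starts from $\omega_0=z_0$ and iterates
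$$z_t=\nabla\ell_t^*(\omega_t),\qquad z_{t+1/2}=\nabla\ell_{t+1}^*(\omega_t-\eta g_t),\qquad \omega_{t+1}=\omega_t-\eta g_{t+1/2}.\tag{3}$$
Its output $\bar z=\frac1T\sum_{t<T}z_{t+1/2}$ satisfies
$$\mathbb E\operatorname{Gap}(\bar z)\le\operatorname{err}(T).\tag{4}$$
This is the rate of Bai and Bullins. Appendix A proves the exact form that we use.

### 3.3 Structures and Their Separation

**Definition 2 (Structure).** A structure for $\psi_1$ is a set $\Gamma\subseteq\{(x,w):w\in\partial\psi_1(x)\}$ with a nonconstant labeling $\pi:\Gamma\to\{1,\dots,L\}$. Problem (1) is *admissible* if some saddle point has $(x^*,w^*)\in\Gamma$. The label of the problem is then $\pi^*=\pi(x^*,w^*)$.

The set $\Gamma$ expresses a promise of non-degeneracy. A label may be a sign pattern, a rank, a set of active groups or a face of a polytope.

**Definition 3 (Monotone Separation).**
$$\mu=\inf\big\{\langle w-w',x-x'\rangle:\ (x,w),(x',w')\in\Gamma,\ \pi(x,w)\ne\pi(x',w')\big\}.$$

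We assume $\mu>0$. Any two saddle points of one problem satisfy $\langle w-w',x-x'\rangle=0$, by monotonicity of $g$ and of each block of $\partial\psi$. Hence $\pi^*$ is well defined even if the saddle point is not unique. An algorithm *identifies* the structure if it returns $\pi^*$ with probability at least $3/4$ for every admissible problem and every valid oracle.

## 4 Optimal Identification for Every Regularizer

### 4.1 The Algorithm

The difficulty is that ordinary proximal steps produce pairs $(x,w)$ outside $\Gamma$. Such a pair can have zero monotonicity product with members of two different classes, and then it favors neither. We replace the proximal step by one that must favor the classes it is close to.

**Definition 4 (Labeled Proximal Operator).** For a point $a$, let $\operatorname{LProx}(a)$ be the maximizer over $(x,p)\in\mathcal X\times\Delta_L$ of
$$F_a(x,p)=\inf_{(x',w')\in\Gamma}\Big\{\Big\langle\frac{a-x}{\eta}-w',\,x-x'\Big\rangle-\frac\mu2\|p-\mathbf e_{\pi(x',w')}\|^2\Big\}.$$

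This is a strongly concave maximization that does not involve $f$, so it costs no queries. We make no claim about its running time for a general $\Gamma$. Section 5 gives an explicit replacement for sparsity and rank.

> **Algorithm 1: Labeled forward-backward-forward**
>
> For $t=0,\dots,T-1$:
>
> 1. Query $g_t$ at $z_t$ and set $a_t=z_t-\eta g_t$, with blocks $a_t^x,a_t^u,a_t^y$.
> 2. Set $(x_{t+1/2},p_t)=\operatorname{LProx}(a_t^x)$, $\ u_{t+1/2}=\Pi_{\mathcal U}(a_t^u)$ and $\ y_{t+1/2}=\operatorname{prox}_{\eta\psi_2}(a_t^y)$.
> 3. Query $g_{t+1/2}$ at $z_{t+1/2}$ and set $z_{t+1}=\Pi_{\mathcal Z}\big(z_{t+1/2}-\eta(g_{t+1/2}-g_t)\big)$.
>
> **Return** the index of a largest coordinate of $\bar p=\frac1T\sum_tp_t$.

### 4.2 Complexity Analysis

**Theorem 1 (Main).** *Fix a regularizer $\psi_1$ and a structure with separation $\mu>0$.*

*(a) On every admissible problem, Algorithm 1 makes $2T$ queries and returns a wrong label with probability at most $2\operatorname{err}(T)/\mu$.*

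*(b) Suppose $\mathcal X$ lies within distance $D/2$ of $x_0\in\mathcal X$. Let $(x^0,w^0),(x^1,w^1)\in\Gamma$ have different labels and satisfy*
$$\|w^1-w^0\|\le\frac{\beta D}{8},\qquad \nu:=\langle w^1-w^0,x^1-x^0\rangle\le\frac{\beta D^2}{3000}.$$
*Then every algorithm that identifies the structure with at most $N$ queries has*
$$N\ge\max\Big\{\frac{\beta D^2}{3000\,\nu},\ \frac{\sigma^2D^2}{8\nu^2}\Big\}.$$
*In the hard problems, $f$ is bilinear up to linear terms, $\mathcal U$ and $\mathcal Y$ are products of balls, and $\psi_2=\iota_{\mathcal Y}$.*

Whenever pairs as in (b) approach the infimum in Definition 3, the complexity is therefore
$$\Theta\Big(\frac{\beta D^2}{\mu}+\frac{\sigma^2D^2}{\mu^2}\Big).$$
This holds for each regularizer and structure separately. The upper bound does not depend on the dimension or on the number of labels.

**Outline of Proof Technique.** The complete proof is in Appendix B. The upper bound rests on the following lemma.

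**Lemma 1 (Labeled Extension).** *The pair $(x,p)=\operatorname{LProx}(a)$ exists and is unique. For every $(x',w')\in\Gamma$,*
$$\Big\langle\frac{a-x}{\eta}-w',\,x-x'\Big\rangle\ge\frac\mu2\|p-\mathbf e_{\pi(x',w')}\|^2.$$

At $(x',w')=(x^*,w^*)$, the left side is a term that the usual analysis discards as nonnegative. Here it controls the error in the label, much as strong monotonicity would control the error in the point.

For the lower bound, a scalar variable of the maximizing player switches the solution between the two given pairs, and a signal of size about $\nu/D$ decides its position. Noise can hide this signal. With exact gradients, we hide it in the determinant of an orthogonal matrix.

**Lemma 2 (Hidden Determinant).** *Let $O$ be Haar distributed on $O(n)$. Given any $n-1$ adaptively chosen products with $O$ or $O^\top$, the sign $\det O$ is uniform.*

**On Federated Learning.** Let $f=\frac1M\sum_mf_m$, where client $m$ has an independent oracle for $f_m$ with variance at most $\sigma^2$. If each client averages $K$ samples at a common point, one round implements a query with variance at most $\sigma^2/(MK)$. Hence
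$$R=O\Big(1+\frac{\beta D^2}{\mu}+\frac{\sigma^2D^2}{MK\mu^2}\Big)$$
rounds suffice under arbitrary heterogeneity. Part (b), with identical clients and $N=MKR$, shows that the last term is necessary for every protocol. We do not claim that the middle term is a lower bound on rounds. The same conversion applies to all upper bounds below.

## 5 Sparsity and Rank

From now on $\psi_1=\lambda\|\cdot\|_1+\iota_{\mathcal X}$, on vectors or on matrices.

**Definition 5 (Margins).** Let $0<\delta\le\lambda$ and $\rho>0$. Let $x\in\mathcal X$ have $r$ nonzero values $s_i(x)$. The pair $(x,w)$ belongs to $\Gamma_{\delta,\rho}$ if $w=w^\circ+w^{\mathrm n}$ for some $w^\circ\in\lambda\partial\|x\|_1$ and $w^{\mathrm n}\in N_{\mathcal X}(x)$, and
$$s_i(x)\ge\rho\quad(i\le r),\qquad s_i(w^\circ)\le\lambda-\delta\quad(i>r).$$
The label is the sign pattern of a vector or the rank of a matrix. A problem admissible for $\Gamma_{\delta,\rho}$ is said to have *margins* $(\delta,\rho)$.

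### 5.1 FeDualEx with a Notched Regularizer

Margins alone do not bound the identification time of FeDualEx. On $[-1,1]^2$, take
$$\psi_1(x)=|x|,\qquad f(x,y)=-x+\xi\big(y-\tfrac12\big)\big(\tfrac12-x\big),\qquad 0<\xi<1.$$
The unique saddle point is $(\frac12,\frac12)$, with margins $(1,\frac12)$ for every $\xi$. Run (3) from the origin with exact gradients. While $x=0$, the variable $y$ increases by $\eta\xi/2$ per step. While $0\le y\le\frac12$ we have $|\partial_xf|\le1$, so $x$ stays at $0$. The support is therefore wrong for $\lfloor1/(\eta\xi)\rfloor$ steps. Moreover, the point $(0,\frac12)$ has gap only $\xi/4$.

The remedy is to lower the slope of the penalty on $[0,\rho]$.

**Definition 6 (Notched Regularizer).** With $\gamma=\delta/2$, let
$$\chi(t)=(\lambda-\gamma)t+\gamma(t-\rho)_+,\qquad \tilde\psi_1(x)=\sum_i\chi(s_i(x))+\iota_{\mathcal X}(x).$$

Since $\chi$ is convex and nondecreasing, $\tilde\psi_1$ is convex (Lewis, 1995, for matrices). Suppose $\mathcal X=\{s_1(x)\le C\}$, as in the experiments of Bai and Bullins. The proximal map of $\tau\tilde\psi_1$ then sends each magnitude or singular value $s$ to
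$$\min\Big\{C,\ \min\{\rho,(s-\tau(\lambda-\gamma))_+\}+(s-\tau\lambda-\rho)_+\Big\}.$$
It is as cheap as soft-thresholding.

**Theorem 2.** *Consider a problem with margins $(\delta,\rho)$. Run (3) with $\tilde\psi_1$ in place of $\psi_1$, and delete the entries or singular values of $\bar x$ of magnitude at most $\rho/2$. The result has the sign pattern or rank of $x^*$, except with probability at most $4\operatorname{err}(T)/(\delta\rho)$.*

*Conversely, let $e$ be a coordinate vector or matrix unit. Suppose that $0,\rho e\in\mathcal X\subseteq\{\|x\|\le D/2\}$, that $\delta\le\beta D/8$, and that $\delta\rho\le\beta D^2/3000$. Then $\mu=\delta\rho$, and the complexity of identification is*
$$\Theta\Big(\frac{\beta D^2}{\delta\rho}+\frac{\sigma^2D^2}{\delta^2\rho^2}\Big).$$

The proof is in Appendix C. It shows that any point with notched gap below $\delta\rho/4$ rounds correctly. Any other solver, including one with local steps, can therefore be substituted.

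**On Linear Programming.** Consider $\min\{c^\top x:Ax=b,\ x\ge0\}$. Suppose an optimal pair has $\|x^*\|,\|y^*\|\le D/2$, and every $i$ has $x_i^*\ge\rho$ or $(c-A^\top y^*)_i\ge\delta$. Restrict $x\ge 0$ and $y$ to these balls, and take
$$\lambda=\delta,\qquad f=\langle c-\delta\mathbf 1,x\rangle+\langle y,b-Ax\rangle.$$
Definition 5 holds with $w^\circ$ equal to $\delta$ on the support and $0$ elsewhere. The optimal partition is thus found with $O(1+\|A\|D^2/(\delta\rho))$ products, where $\|A\|$ is the operator norm.

**Remark on Unknown Margins.** A problem with margins $(\delta,\rho)$ also has all smaller margins. With exact gradients, try $\rho_k=2^{-k}D$ and $\delta_k=\beta\rho_k$ for $k=0,1,\dots$, skipping those with $\delta_k>\lambda$. Run $k$ costs $O(4^k)$ queries and is correct once $\rho_k\le\Delta=\min\{\rho,\delta/\beta\}$. All answers after $O(1+D^2/\Delta^2)$ queries are then correct. This is the form of the bound of Díaz et al. without the factor $\alpha^{-2}$.

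### 5.2 Accurate Sparse Solutions

Rounding in Theorem 2 can increase the gap. For vectors, accuracy can be restored at the ordinary price.

**Theorem 3.** *For a vector problem with margins $(\delta,\rho)$, three runs of (3) return a point $\hat z$ with $\operatorname{sgn}\hat x=\operatorname{sgn}x^*$ and $\operatorname{Gap}(\hat z)\le\varepsilon$, except with probability at most*
$$\operatorname{err}(T)\Big(\frac4{\delta\rho}+\frac2\varepsilon\Big).$$

For $\varepsilon\le\delta\rho$ the cost is $O(\beta D^2/\varepsilon+\sigma^2D^2/\varepsilon^2)$, the same as for an unstructured solution.

### 5.3 Accurate Low-Rank Solutions

The analogous statement for matrices is false. Put $\kappa=\beta D/\delta$.

**Theorem 4.** *Consider matrix problems with margins $(\delta,\rho)$ on a spectral norm ball $\mathcal X=\{s_1(x)\le C\}$ with $C\ge\rho$. Call $\hat z\in\mathcal Z$ successful if $\operatorname{rank}\hat x\le\operatorname{rank}x^*$ and $\operatorname{Gap}(\hat z)\le\varepsilon$.*

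*(a) Two runs of (3) and one truncation return a successful point, except with probability at most*
$$\operatorname{err}(T)\Big(\frac6{\delta\rho}+\frac{2(1+\kappa)}\varepsilon\Big).$$

*(b) Let $\kappa\ge32$, $\lambda\ge2\delta$ and $r=\lceil128\ln\kappa\rceil$. Suppose*
$$\rho\le\frac{D}{4\sqrt{r+1}},\qquad \varepsilon\le\frac{\beta D}{64}\min\Big\{\rho,\frac{\delta^2}{\beta^2\rho}\Big\}.$$
*Every algorithm that succeeds with probability $3/4$ on all such problems needs*
$$N\ge2^{-22}\,\kappa^2\,\frac{\sigma^2D^2}{\varepsilon^2}$$
*queries, even if it is told that $\operatorname{rank}x^*=r$.*

In the range of (b), part (a) uses $O(\kappa\beta D^2/\varepsilon+\kappa^2\sigma^2D^2/\varepsilon^2)$ queries. The statistical term is therefore tight, and the factor $\kappa^2$ persists as $\varepsilon\to0$. In the hard problem, the average of about $\kappa^2$ rank-$r$ candidates is accurate, but an accurate rank-$r$ output must single out one of them. Theorems 3 and 4 are proved in Appendix D.

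## 6 Conclusion and Future Work

The cost of learning the structure of a composite saddle point is set by the monotone separation of the classes. For sparsity and rank, a small change to the regularizer makes FeDualEx optimal. A sparse output then comes at no further loss in rate, while a low-rank output does not.

We have not shown that the noiseless term $\kappa\beta D^2/\varepsilon$ in Theorem 4(a) is necessary. Non-Euclidean geometries, and efficient labeled proximal operators for other structures, also remain open.

## References

- S. Bai and B. Bullins. Federated composite saddle point optimization. arXiv:2305.15643, 2023.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 1964.
- M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
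- J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
- D. Dvinskikh, K. Novoselov and A. Gasnikov. Federated affine variational inequalities: exact averaging and complexity limits. arXiv:2611.02598, 2026.
- R. Freund, R. Roundy and M. Todd. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. MIT Sloan working paper, 1985.
- W. Hare and A. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 2004.
- J. Jiang and M. Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513, 2026.
- A. Kaplan and D. Garber. Low-rank extragradient method for nonsmooth and low-rank matrix optimization problems. NeurIPS, 2021.
- S. Lee and S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.
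- A. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.
- H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.
- S. Mehrotra and Y. Ye. Finding an interior point in the optimal face of linear programs. *Math. Program.*, 1993.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.*, 2007.
- P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- G. Wang and S. Kale. Faster rates for federated variational inequalities. arXiv:2602.09164, 2026.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
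- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043, 2024.
- H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. ICML, 2021.

# Appendices

Appendix A collects technical lemmas and proves (4). Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Theorems 3 and 4.

## A Technical Lemmas

We use von Neumann's inequality $\langle w,x\rangle\le\sum_is_i(w)s_i(x)$. We also use that if $f$ is bilinear up to linear terms, the Lipschitz constant of $g$ is the operator norm of the coupling between $(x,u)$ and $y$.

**Lemma 3 (Extra-Step Error).** *In both (3) and Algorithm 1, the quantity*
$$Q_t=\eta^2\|g_{t+1/2}-g_t\|^2-\|z_{t+1/2}-z_t\|^2$$
*satisfies $\mathbb EQ_t\le6\eta^2\sigma^2$.*

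*Proof.* Split $g_{t+1/2}-g_t$ into two noise terms and $g(z_{t+1/2})-g(z_t)$. This gives $\mathbb E\|g_{t+1/2}-g_t\|^2\le6\sigma^2+3\beta^2\mathbb E\|z_{t+1/2}-z_t\|^2$. Finally, $3\eta^2\beta^2\le1$. ∎

**Proof of (4).** Define the generalized Bregman divergences
$$V_t(z)=\ell_t(z)-\ell_t(z_t)-\langle\omega_t,z-z_t\rangle,$$
$$V_{t+1/2}(z)=\ell_{t+1}(z)-\ell_{t+1}(z_{t+1/2})-\langle\omega_t-\eta g_t,z-z_{t+1/2}\rangle.$$
Strong convexity gives $V_k(z)\ge\frac12\|z-z_k\|^2$ for integer and half-integer $k$. Also $V_0(z)=\frac12\|z-z_0\|^2\le D^2/2$. Expanding the definitions gives Lemma 1 of Bai and Bullins (2023): for all $z\in\mathcal Z$,
$$\begin{aligned}\eta\big[\psi(z_{t+1/2})-\psi(z)+\langle g_{t+1/2},z_{t+1/2}-z\rangle\big]={}&V_t(z)-V_{t+1}(z)-V_t(z_{t+1/2})-V_{t+1/2}(z_{t+1})\\&+\eta\langle g_{t+1/2}-g_t,z_{t+1/2}-z_{t+1}\rangle.\end{aligned}$$
By Young's inequality, the right side is at most $V_t(z)-V_{t+1}(z)+Q_t/2$.

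Put $\xi_t=g(z_{t+1/2})-g_{t+1/2}$. Summing over $t$, using convexity-concavity and maximizing over $z$ gives
$$T\operatorname{Gap}(\bar z)\le\frac{D^2+\sum_tQ_t}{2\eta}+\sum_t\langle\xi_t,z_{t+1/2}-z_0\rangle+D\Big\|\sum_t\xi_t\Big\|.$$
The middle sum has mean zero, and the last term has mean at most $D\sigma\sqrt T$. By Lemma 3 and (2),
$$\mathbb E\operatorname{Gap}(\bar z)\le\tfrac12\operatorname{err}(T)+\sigma D/\sqrt T\le\operatorname{err}(T).\qquad∎$$

**Lemma 4 (Changing the Regularizer).** *Let $z^*$ be a saddle point of (1). Let $\operatorname{Gap}'$ be the gap after $\psi_1$ is replaced by a closed convex $\psi_1'$ with domain $\mathcal X$. Then for all $z\in\mathcal Z$,*
$$\operatorname{Gap}'(z)\ge\psi_1'(x)-\psi_1'(x^*)-\langle w^*,x-x^*\rangle.$$

*Proof.* Let $\phi'$ be the new objective. The point $y^*$ still maximizes $\phi'(x^*,u^*,\cdot)$, so $\operatorname{Gap}'(z)\ge\phi'(x,u,y^*)-\phi'(z^*)$. Now use convexity of $f(\cdot,\cdot,y^*)$ and $\langle\nabla_uf(z^*),u-u^*\rangle\ge0$. ∎

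**Lemma 5 (Hiding with Noise).** *Let $\sigma>0$, and let operators $g^{(0)},g^{(1)},\dots,g^{(J)}$ satisfy*
$$\frac1J\sum_{j=1}^J\|g^{(j)}(z)-g^{(0)}(z)\|^2\le S\qquad\text{for all }z\in\mathcal Z.$$
*There are valid oracles for $g^{(1)},\dots,g^{(J)}$ with the following property. If $j$ is uniform in $\{1,\dots,J\}$, any algorithm with $N$ queries guesses $j$ with probability at most $1/J+NS/\sigma^2$.*

*Proof.* Let $h_j=g^{(j)}-g^{(0)}$ and $p_j(z)=\min\{1,\|h_j(z)\|^2/\sigma^2\}$. Oracle $j$ returns $g^{(0)}(z)+h_j(z)/p_j(z)$ with probability $p_j(z)$, and $g^{(0)}(z)$ otherwise. It is unbiased. Its variance is zero if $p_j=0$, and is $\|h_j\|^2(1-p_j)/p_j\le\sigma^2$ otherwise.

Fix the algorithm's randomness and consider the reference run in which every answer comes from $g^{(0)}$. Its queries $z_1,\dots,z_N$ and its guess do not depend on $j$. The run with oracle $j$ departs from it with probability at most $\sum_tp_j(z_t)$. Averaging over $j$ proves the claim. ∎

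## B Complete Analysis for General Structures

### B.1 Proof of the Upper Bound

Let $(x^*,w^*)\in\Gamma$ come from the saddle point $z^*$. Put $v_t=(a_t-z_{t+1/2})/\eta$. The point projected in step 3 is
$$z^+=z_{t+1/2}-\eta(g_{t+1/2}-g_t)=z_t-\eta(v_t+g_{t+1/2}).$$
Projection does not increase the distance to $z^*$. Expanding squares,
$$\begin{aligned}\|z_{t+1}-z^*\|^2&\le\|z_t-z^*\|^2-\|z_t-z_{t+1/2}\|^2+\|z^+-z_{t+1/2}\|^2+2\langle z^+-z_t,z_{t+1/2}-z^*\rangle\\&=\|z_t-z^*\|^2+Q_t-2\eta\langle v_t+g_{t+1/2},z_{t+1/2}-z^*\rangle.\end{aligned}$$
In expectation, we may replace $g_{t+1/2}$ in the inner product by $g(z_{t+1/2})$. By monotonicity of $g$, the resulting inner product is at least $\langle v_t+g(z^*),z_{t+1/2}-z^*\rangle$.

The $u$ and $y$ blocks of this expression are nonnegative, because $N_{\mathcal U}$ and $\partial\psi_2$ are monotone. The $x$ block is $\langle v_t^x-w^*,x_{t+1/2}-x^*\rangle$, which is at least $\frac\mu2\|p_t-\mathbf e_{\pi^*}\|^2$ by Lemma 1. Telescoping and applying Lemma 3,
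$$\eta\mu\sum_{t<T}\mathbb E\|p_t-\mathbf e_{\pi^*}\|^2\le D^2+6\eta^2\sigma^2T.$$
By Jensen's inequality and (2), $\mathbb E\|\bar p-\mathbf e_{\pi^*}\|^2\le\operatorname{err}(T)/\mu$.

If a label $l\ne\pi^*$ is returned, then $\bar p_l\ge\bar p_{\pi^*}$. In that case
$$\|\bar p-\mathbf e_{\pi^*}\|^2\ge(1-\bar p_{\pi^*})^2+\bar p_{\pi^*}^2\ge\tfrac12.$$
Markov's inequality proves Theorem 1(a). ∎

### B.2 Proof of the Lower Bound

Put $d=D/2$ and $h=w^1-w^0$, so that $\|h\|/d\le\beta/4$.

**The statistical term.** Omit $u$, and let the maximizing variable be a scalar $\zeta\in[-d,d]$. For $j\in\{0,1\}$ set
$$f_j(x,\zeta)=-\langle w^0,x\rangle-\frac\zeta d\langle h,x-x^j\rangle.$$
At $(x^j,jd)$ we have $\partial_\zeta f_j=0$ and $-\nabla_xf_j=w^j\in\partial\psi_1(x^j)$. Both problems are therefore admissible, with different labels. Their operators differ by a constant vector of norm $\nu/d$.

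Apply Lemma 5 with $J=2$, taking one of the two operators as the reference. Then $S=\nu^2/(2d^2)$, and identification requires
$$\frac34\le\frac12+\frac{N\nu^2}{2d^2\sigma^2}.$$
Hence $N\ge\sigma^2D^2/(8\nu^2)$.

**The noiseless term.** Let $n$ be the largest odd integer not exceeding $\beta D^2/(800\nu)$. Then $n\ge3$, and so $n\ge\frac35\cdot\beta D^2/(800\nu)$. Set
$$\theta=\frac1{10\sqrt n},\qquad\alpha=\frac{\beta\theta}2,\qquad\text{so that}\quad\frac{2\nu}{\beta d\theta^2}\le d.\tag{5}$$
Fix a unit vector $e\in\mathbb R^n$. Let $u$ and $v$ range over the ball of radius $d$ in $\mathbb R^n$, and let $y=(\zeta,v)$ with $\zeta\in[-d,d]$. Assumption (c) holds with $z_0=(x_0,0,0)$. For $O\in O(n)$ define
$$f_O=-\langle w^0,x\rangle-\zeta\Big[\frac1d\langle h,x-x^1\rangle+\alpha\langle e,u\rangle\Big]+\frac\beta4\langle v,(I-O)u\rangle.$$
The coupling has norm at most $\beta/4+\alpha+\beta/2\le\beta$. One exact query can be answered with one product with $O$ and one with $O^\top$.

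Let $P$ be Haar distributed on $SO(n)$. Since $n$ is odd, $\ker(I-P)\ne\{0\}$. Draw $q$ uniformly from the unit sphere of this kernel. By invariance under conjugation, $q$ is uniform on the unit sphere of $\mathbb R^n$. The density of $c=\langle e,q\rangle$ is thus at most $\sqrt{n/(2\pi)}$, and $|c|\ge\theta$ with probability at least $0.9$. Assume this event, and let $H=I-2ee^\top$.

*Case $O=P$.* Take
$$x=x^0,\qquad u=\frac{\nu}{d\alpha c}\,q,\qquad\zeta=0,\qquad v=0.$$
By (5), $\|u\|\le d$. The bracket in $f_O$ vanishes and $(I-O)u=0$, so $\nabla_yf_O=0$. Also $\nabla_uf_O=0$ and $-\nabla_xf_O=w^0$. This is a saddle point, and the label is $\pi(x^0,w^0)$.

*Case $O=HP$.* Here $(I-O)^\top Hq=Hq-q=-2ce$. Take
$$x=x^1,\qquad u=0,\qquad\zeta=d,\qquad v=-\frac{\theta d}{c}Hq.$$
Then $\|v\|\le d$, $\nabla_yf_O=0$ and $-\nabla_xf_O=w^1$. Moreover,
$$\nabla_uf_O=-\alpha de+\frac\beta4\cdot2\theta de=0.$$
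This is a saddle point, and the label is $\pi(x^1,w^1)$.

Choose between the two cases by a fair coin. Then $O$ is Haar distributed on $O(n)$, and $\det O$ records the case. An identifying algorithm guesses $\det O$ with probability at least $0.9\cdot\frac34>\frac12$. By Lemma 2 this requires $2N\ge n$, so $N\ge\beta D^2/(3000\nu)$. An exact oracle is valid for every $\sigma$, which completes the proof of Theorem 1(b). ∎

### B.3 Helping Lemmas

**Proof of Lemma 1.** Take finitely many pairs $(x_i,w_i)\in\Gamma$ with label vertices $q_i=\mathbf e_{\pi(x_i,w_i)}$. Let $F_i(x,p)$ be the corresponding expression inside the infimum defining $F_a$. Monotonicity of $\partial\psi_1$ and Definition 3 give
$$\langle w_i-w_k,x_i-x_k\rangle\ge\frac\mu2\|q_i-q_k\|^2\qquad\text{for all }i,k.$$
Given probability weights $\theta_i$, choose $x=\sum_i\theta_ix_i\in\mathcal X$ and $p=\sum_i\theta_iq_i\in\Delta_L$. Since $\sum_i\theta_i(x-x_i)=0$, the term containing $a$ drops out, and
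$$\sum_i\theta_iF_i(x,p)=\frac12\sum_{i,k}\theta_i\theta_k\Big[\langle w_i-w_k,x_i-x_k\rangle-\frac\mu2\|q_i-q_k\|^2\Big]\ge0.$$

The function $\sum_i\theta_iF_i(x,p)$ is continuous, linear in $\theta$ and concave in $(x,p)$, on compact convex sets. By the minimax theorem, a single pair $(x,p)$ has $F_i(x,p)\ge0$ for all $i$. The finite intersection property on $\mathcal X\times\Delta_L$ then gives a pair with $F_a(x,p)\ge0$.

Finally, $F_a$ is an infimum of continuous functions that are strongly concave with a common modulus. It is therefore upper semicontinuous and strongly concave. It has a unique maximizer, at which $F_a\ge0$. ∎

**Proof of Lemma 2.** Fix the algorithm's randomness. After $k$ products, the transcript determines a subspace $V$ of dimension at most $k$ and the restriction $O|_V$. A product $Ov$ adds $v$ to $V$, and a product $O^\top v$ adds $O^\top v$.

We claim that, given the transcript, $O|_{V^\perp}$ is a uniformly distributed isometry onto $(OV)^\perp$. This holds for $k=0$. The next product reveals only the image or preimage of one known vector under that isometry. By invariance of Haar measure, the isometry between the remaining orthogonal complements is again uniform.

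If $k\le n-1$, then $V^\perp\ne\{0\}$. Composing with a reflection of $V^\perp$ preserves the conditional law and flips the determinant. ∎

## C Complete Analysis of the Notched Regularizer

For $x^*$ with $r$ nonzero values $s_i(x^*)$, define the structural error
$$\mathcal E(x;x^*)=\begin{cases}\displaystyle\sum_{i:\,x_i^*\ne0}\big(\rho-\operatorname{sgn}(x_i^*)x_i\big)_++\sum_{i:\,x_i^*=0}|x_i|&\text{for vectors},\\[3mm]\displaystyle\sum_{i\le r}(\rho-s_i(x))_++\sum_{i>r}s_i(x)&\text{for matrices}.\end{cases}$$

**Lemma 6 (Growth from the Notch).** *For every $(x^*,w)\in\Gamma_{\delta,\rho}$ and $x\in\mathcal X$,*
$$\tilde\psi_1(x)-\tilde\psi_1(x^*)-\langle w,x-x^*\rangle\ge\gamma\,\mathcal E(x;x^*).$$

**Proof of Theorem 2.** By Lemmas 4 and 6, the gap of $\bar z$ in the notched problem is at least $\gamma\mathcal E(\bar x;x^*)$. By (4) and Markov's inequality, that gap is below $\delta\rho/4$ except with probability at most $4\operatorname{err}(T)/(\delta\rho)$. Then $\mathcal E(\bar x;x^*)<\rho/2$. Each summand is below $\rho/2$, so thresholding gives the correct label.

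Now let $(x,w),(x',w')\in\Gamma_{\delta,\rho}$ have different labels. Both $\mathcal E(x;x')$ and $\mathcal E(x';x)$ contain a summand of size at least $\rho$. Adding the two instances of Lemma 6 gives
$$\langle w-w',x-x'\rangle\ge2\gamma\rho=\delta\rho.$$
The pairs $(0,(\lambda-\delta)e)$ and $(\rho e,\lambda e)$ lie in $\Gamma_{\delta,\rho}$, attain equality, and have $\|w-w'\|=\delta$. Hence $\mu=\delta\rho$, and Theorem 1(b) applies. ∎

**Proof of Lemma 6.** We have $\langle w^{\mathrm n},x-x^*\rangle\le0$ and $\langle w^\circ,x^*\rangle=\lambda\|x^*\|_1$. Also $\tilde\psi_1(x^*)=\lambda\|x^*\|_1-r\gamma\rho$. The left side of the claim is therefore at least
$$\sum_i\chi(s_i(x))-\langle w^\circ,x\rangle+r\gamma\rho.\tag{6}$$
For $t\ge0$,
$$\chi(t)-\lambda t+\gamma\rho=\gamma(\rho-t)_+,\qquad\chi(t)-(\lambda-\delta)t\ge\gamma t.\tag{7}$$

For matrices, von Neumann's inequality gives
$$\langle w^\circ,x\rangle\le\lambda\sum_{i\le r}s_i(x)+(\lambda-\delta)\sum_{i>r}s_i(x).\tag{8}$$
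Substituting (8) into (6) and using (7) proves the claim.

For vectors, argue coordinatewise. If $x_i^*=0$, then $|w_i^\circ|\le\lambda-\delta$ and the second part of (7) applies. Otherwise $w_i^\circ x_i=\lambda t$ with $t=\operatorname{sgn}(x_i^*)x_i$. For $t\ge0$, use the first part of (7). For $t<0$,
$$\chi(|t|)-\lambda t+\gamma\rho\ge\lambda|t|+\gamma\rho\ge\gamma(\rho-t).\qquad∎$$

## D Complete Analysis of Structured Outputs

### D.1 Proof of Theorem 3

The first run finds the sign pattern $\pi^*$ by Theorem 2. Condition on its success. The set
$$\mathcal X'=\{x\in\mathcal X:\ x_i=0\text{ if }\pi_i^*=0,\ \ \pi_i^*x_i\ge\rho\text{ otherwise}\}$$
is convex and contains $x^*$. Restricting $x$ to $\mathcal X'$ therefore preserves the saddle point $z^*$ and the value $\phi^*=\phi(z^*)$.

The second run solves the restricted problem. It starts from the projection of $z_0$ onto the restricted domain, which preserves Assumption (c). Let $(\hat x,\hat u)$ be the minimizing part of its output. Then $\operatorname{sgn}\hat x=\pi^*$, and $\max_y\phi(\hat x,\hat u,y)-\phi^*$ is at most the restricted gap.

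The third run solves the original problem. Let $\hat y$ be the maximizing part of its output. Then $\phi^*-\min_{x,u}\phi(x,u,\hat y)$ is at most the gap of that run.

Adding the two bounds and using (4) gives $\mathbb E\operatorname{Gap}(\hat x,\hat u,\hat y)\le2\operatorname{err}(T)$. Markov's inequality finishes the proof. ∎

### D.2 Proof of Theorem 4(a)

The first run finds $r=\operatorname{rank}x^*$ by Theorem 2. Condition on its success. The second run solves the original problem and returns $\bar z$, with gap $G$. Let $\hat x$ keep the top $r$ singular values of $\bar x$, and put $h=\bar x-\hat x$. Return $\hat z=(\hat x,\bar u,\bar y)$.

Lemma 4 with $\psi_1'=\psi_1$, together with (8), gives
$$G\ge\delta\|h\|_1+\langle w^{\mathrm n},x^*-\bar x\rangle,$$
and both terms are nonnegative. Suppose $G\le\delta\rho/2$. Then $2s_1(h)\le\rho\le C$, so $\bar x+h\in\mathcal X$. Since $w^{\mathrm n}\in N_{\mathcal X}(x^*)$,
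$$\langle w^{\mathrm n},h\rangle\le\langle w^{\mathrm n},x^*-\bar x\rangle\le G.$$
For every $y\in\mathcal Y$, convexity and Lipschitzness give
$$\begin{aligned}\phi(\hat x,\bar u,y)-\phi(\bar x,\bar u,y)&\le-\langle\nabla_xf(\hat x,\bar u,y),h\rangle-\lambda\|h\|_1\\&\le2\beta D\|h\|+\langle w^\circ+w^{\mathrm n},h\rangle-\lambda\|h\|_1\ \le\ 2\kappa G+G.\end{aligned}$$
Hence $\operatorname{Gap}(\hat z)\le2(1+\kappa)G$. Apply Markov's inequality to the events $G>\delta\rho/2$ and $2(1+\kappa)G>\varepsilon$, and add the failure probability of the first run. ∎

### D.3 Proof of Theorem 4(b)

**The problems.** Put
$$d=\frac D2,\qquad a=\frac{64\varepsilon}{\beta D},\qquad\tau=\sqrt{a/\rho},\qquad J=\Big\lfloor\frac{\kappa^2}{72}\Big\rfloor.$$
The hypotheses give
$$\tau\le1,\qquad\rho a\le D^2/\kappa^2,\qquad a\le\rho\le d/4,\qquad\delta\le\beta d/16,\qquad J\ge\kappa^2/128\ge8.$$

Choose unit vectors $b_1,\dots,b_J\in\mathbb R^r$ with $|\langle b_i,b_k\rangle|\le\frac14$ for $i\ne k$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $J^2e^{-r/32}<1$. For $u\in\mathbb R^J$ define
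$$b(u)=\frac1d\sum_iu_ib_i,\qquad X(u)=\rho\begin{pmatrix}\tau^2&\tau b(u)^\top\\\tau b(u)&I_r\end{pmatrix}.$$

The variables are $(r+1)\times(r+1)$ matrices $x,Y$ and vectors $u,v\in\mathbb R^J$. The domains are
$$\mathcal X=\{s_1(x)\le2\rho\},\qquad\mathcal U=\Big\{u\ge0:\sum_iu_i\le d\Big\},\qquad\mathcal Y=\{(Y,v):\|Y\|\le d,\ \|v\|\le d\}.$$
Each of the four variables has norm at most $d$, so Assumption (c) holds with $z_0=0$.

Let $e$ be the first coordinate vector of $\mathbb R^{r+1}$, and put $W_0=\lambda I-\delta ee^\top$. For $j=1,\dots,J$ define
$$f_j=-\langle W_0,x\rangle+\frac\beta2\langle Y,X(u)-x\rangle+\frac{\beta a}{d}\sum_{i\ne j}v_iu_i-\frac{3\delta a}{d}u_j,$$
and take $\psi_2=\iota_{\mathcal Y}$. The linear part of $u\mapsto X(u)$ has norm at most $\sqrt{2\rho aJ}/d\le\frac13$. The coupling therefore has norm at most $\frac23\beta+\frac14\beta\le\beta$.

**Their saddle points.** Let $k_j=(1,-\tau b_j)$ and $W_j=\lambda I-\delta k_jk_j^\top$. Take
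$$u^*=d\,\mathbf e_j,\qquad x^*=X(u^*),\qquad Y^*=\frac2\beta(W_j-W_0),\qquad v^*=0.$$
We check each block.

- We have $\|Y^*\|=\frac{2\delta}\beta\sqrt{2\tau^2+\tau^4}\le d$, and the gradients in $Y$ and $v$ vanish.
- The matrix $x^*$ is positive semidefinite with kernel spanned by $k_j$. Its nonzero eigenvalues are $\rho$ and $\rho(1+\tau^2)\le2\rho$. Also $-\nabla_xf_j=W_j$. This matrix acts as $\lambda$ on the range of $x^*$, and has eigenvalue $\lambda-\delta(1+\tau^2)\in[0,\lambda-\delta]$ on $k_j$. Thus $(x^*,W_j)\in\Gamma_{\delta,\rho}$.
- The derivative in $u_i$ is $\frac{\delta a}{d}\big(2\langle b_i,b_j\rangle-3\cdot\mathbf 1_{i=j}\big)$. It equals $-\delta a/d$ for $i=j$ and is at least $-\delta a/(2d)$ otherwise. So $u^*$ is optimal over $\mathcal U$.

Problem $j$ therefore has margins $(\delta,\rho)$ and rank $r$. Its value is $\delta a-3\delta a=-2\delta a$.

**A successful output reveals $j$.** Let $u_{-j}$ be $u$ with coordinate $j$ deleted. Since $s_1(W_0)\le\lambda$ and $u_j\le d$, maximizing over $(Y,v)$ and subtracting the value gives
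$$\operatorname{Gap}(z)\ge\frac{\beta d}2\|X(u)-x\|+\beta a\|u_{-j}\|-\delta a.\tag{9}$$
Note that $\delta a\le\beta da/16=2\varepsilon$. Let $z$ be successful.

Suppose that $\|u\|\le d/2$. Then
$$\|b(u)\|^2\le\frac{\|u\|^2+\frac14(\sum_iu_i)^2}{d^2}\le\frac12.$$
The matrix $X(u)$ has $r-1$ eigenvalues equal to $\rho$. The other two are positive, with product $\rho a(1-\|b(u)\|^2)\ge\rho a/2$ and sum at most $2\rho$. All eigenvalues are thus at least $a/4$. Since $\operatorname{rank}x\le r$, we get $\|X(u)-x\|\ge a/4$. Then (9) gives $\operatorname{Gap}(z)\ge4\varepsilon-2\varepsilon>\varepsilon$, a contradiction.

Similarly, $\|u_{-j}\|\ge d/4$ would give $\operatorname{Gap}(z)\ge8\varepsilon-2\varepsilon>\varepsilon$. Hence $\|u\|>d/2$ and $\|u_{-j}\|<d/4$. It follows that $u_j>d/4$ is the unique largest coordinate of $u$.

**Finding $j$ is expensive.** Let $g^{(j)}$ be the operator of $f_j$. Let $g^{(0)}$ be the operator of the same function with the sum taken over all $i$ and the last term removed. Then
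$$\|g^{(j)}(z)-g^{(0)}(z)\|^2=\Big(\frac{\beta a}dv_j+\frac{3\delta a}d\Big)^2+\Big(\frac{\beta a}du_j\Big)^2.$$
On $\mathcal Z$, the average over $j$ is at most
$$\frac{3\beta^2a^2}J+\frac{18\delta^2a^2}{d^2}\le\frac{4\beta^2a^2}J.$$
Lemma 5 gives $\frac34\le\frac1J+\frac{4N\beta^2a^2}{J\sigma^2}$. Therefore
$$N\ge\frac{J\sigma^2}{8\beta^2a^2}=\frac{J\sigma^2D^2}{2^{15}\varepsilon^2}\ge2^{-22}\,\kappa^2\,\frac{\sigma^2D^2}{\varepsilon^2}.\qquad∎$$
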